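Claude

*Autonomous unpublished manuscript*

Research Article

# The Asymptotic Distribution of the Average Estimator for Nested Restricted Linear Models: Three Sharp Thresholds

An investor who builds a tracking portfolio by averaging restricted linear models acts on the estimated coefficients, but the optimality theory of model averaging concerns fitted values. This paper derives the first-order distribution of an averaged coefficient in a regression of infinite order with a diverging number of nested candidates. The weights minimize a Mallows or $k$-class generalized information criterion, with bounded penalty factor, over the whole simplex. The design is fixed. The errors may be dependent and heteroscedastic, provided that they are nondegenerate and satisfy a Poincaré inequality.

Let $a_j^2/n$ be the variance that the $j$th regressor adds to the least squares estimator under unit white noise, and suppose that $a_j$ is comparable to a fixed decreasing sequence $\alpha_j$. If $\sum\alpha_j^2<\infty$, the average estimator equals the estimator from the largest model plus a nonrandom bias, up to $o_p(n^{-1/2})$. The bias is that of the oracle weights if $\sum\alpha_j^{3/2}<\infty$, and it is negligible if $\sum\alpha_j<\infty$. Under Gaussian white noise, each condition is necessary for its conclusion to hold at every mean of infinite order. Under the same noise, in a balanced design with portfolio proportions of order $l^{-\nu}$, $\nu>1$, and enough candidates, the standardized Mallows estimator of the core holding converges to $N(\pi/(2\nu),1)$.

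## 1. Introduction

A tracking portfolio reproduces the return of a target with a collection of stocks. Its proportions are the coefficients of a linear model, restricted to sum to one. When many stocks are available, one can fit a sequence of approximating restricted models and average them. Xie and Du [1] chose the weights of this average by a $k$-class generalized information criterion ($k$-GIC) and studied the squared error of the fit. They left two questions open: the limiting law of the coefficient estimators, and the treatment of continuous weights.

In this paper, the first question is answered, with continuous weights, for coefficients that can be estimated at the root-$n$ rate. We work in the setting for which optimal averaging was designed, where the regression has infinite order and the number of candidates diverges.

The optimality of the averaged fit is now well understood. Hansen [2] proved it for Mallows averaging with discrete weights, and Wan et al. [3] allowed continuous weights. Peng et al. [4] and Peng [5] removed severe restrictions on the number of nested models. These results control a squared error that diverges, so they do not determine the law of a single coefficient at the root-$n$ scale.

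Distribution theory has been developed in other settings. Hjort and Claeskens [6] and Liu [7] treated a fixed number of regressors with local coefficients. Zhang and Liu [8] considered fixed coefficients when a candidate is correct, and Yu et al. [9] studied inference after averaging generalized linear models. Zhang et al. [10] allowed a diverging dimension and obtained normality with a diverging penalty when a correct candidate exists. Pötscher [11] showed that the finite-sample distribution of an averaging estimator cannot be estimated uniformly. To our knowledge, the distribution under Mallows-type weights has not been characterized for regressions of infinite order.

We show that it is governed by an observable sequence, the variance increments $a_j^2$ of the coefficient along the nested models. Suppose that $a_j$ is comparable to a fixed decreasing sequence $\alpha_j$. Under the conditions on errors and penalties in Assumptions 1, the following statements hold up to $o_p(n^{-1/2})$.

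| Condition | The average estimator equals |
|---|---|
| $\sum\alpha_j^2<\infty$ | the largest-model estimator plus a nonrandom bias |
| $\sum\alpha_j^{3/2}<\infty$ | the largest-model estimator plus the bias of the oracle weights |
| $\sum\alpha_j<\infty$ | the largest-model estimator |

Theorem 7 proves this, in a form that covers other designs as well. Theorem 10 shows that all three conditions are necessary under Gaussian white noise. The counterexamples have orthogonalized coefficients that do not change with $n$, so the failures are pointwise.

Under the same noise, Theorem 11 shows that other procedures cannot improve the last two exponents for $\alpha_j=j^{-\rho}$. If $1/2<\rho\le1$, there is a model in which every asymptotically optimal weight rule has a first-order bias along a subsequence. If $1/2<\rho<2/3$, no statistic reproduces the oracle estimator in all models. In a balanced design, the budget restriction of a portfolio gives exactly $\rho=1$.

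Several earlier ideas are used. Rice [12] and Bickel and Ritov [13] showed that smoothing tuned for global accuracy can bias a root-$n$ functional. The link between monotone shrinkage and isotonic regression appears in Beran and Dümbgen [14], and for nested averaging in Chen et al. [15] and Cui and Yang [16]. Our pointwise use of the min–max formula follows Zhang [17]. Theorem 11(ii) uses the moment matching of Lepski et al. [18], with a multistage prior in the manner of Ritov and Bickel [19]. The main new tools are a cubic error bound for the weights that is free of the mean and of the number of models (Lemma 5), and a family of means at which the oracle bias has many kinks (Lemma 9).

Section 2 describes the model and the weights. Section 3 gives finite-sample bounds. Section 4 derives the distribution and proves that the thresholds are sharp. Section 5 treats a tracking portfolio, and Section 6 concludes.

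## 2. Model Set-Up and Selected Weights

Consider the restricted linear model

$$Y=\mu+e,\qquad \mu=X\Theta+Z\Psi,\qquad\text{subject to } R\Theta=A\Psi+B. \tag{1}$$

Here $Y\in\mathbb R^n$, the regressors are nonrandom, $R$ is invertible, and $Z$ may have countably many columns. The error has mean zero and covariance $\Omega_n$. Put $Y_u=Y-XR^{-1}B$ and $Z_u=Z+XR^{-1}A$, so that $Y_u=Z_u\Psi+e$. Unrestricted regression is the case in which $X$ is absent.

Fix $d\ge0$, let $M=M_n$, and suppose that the first $d+M$ columns of $Z_u$ are linearly independent. For $0\le m\le M$, model $m$ uses the first $d+m$ columns and has hat matrix $P_m$. Let $\widehat\Psi_m$ be its least squares estimator, padded with zeros. Put $\widehat\Theta_m=R^{-1}(B+A\widehat\Psi_m)$ and $\widehat\mu_m=XR^{-1}B+P_mY_u$.

Let $\beta$ be a linear combination of the entries of $\Theta$ and $\Psi$, with estimator $\widehat\beta_m$ in model $m$. For $w$ in the unit simplex of $\mathbb R^{M+1}$, set $\widehat\beta(w)=\sum w_m\widehat\beta_m$ and $\widehat\mu(w)=\sum w_m\widehat\mu_m$.

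We center at $\beta_n=E\widehat\beta_M$. This is $\beta$ when the largest model is correct. In general the difference $\beta_n-\beta$ does not involve the weights, and it can be ignored when it is $o(n^{-1/2})$.

Write $P_j-P_{j-1}=\varphi_j\varphi_j^T$, and define

$$y_j=\varphi_j^TY_u=t_j+\xi_j,\qquad \xi_j=\varphi_j^Te,\qquad s_j=E\xi_j^2,\qquad \gamma_j=t_j^2+s_j .$$

The estimator $\widehat\beta_m$ is an affine function of $P_mY_u$, and this function is the same for all $m$. Hence

$$\sqrt n(\widehat\beta_j-\widehat\beta_{j-1})=a_jy_j \tag{2}$$

for known numbers $a_j=a_{n,j}$. We choose the sign of $\varphi_j$ so that $a_j\ge0$. Thus $a_j^2$ is the increment of $n\operatorname{Var}(\widehat\beta_j)$ computed with $\Omega_n=I$.

For a sequence $x$, write $x[i,l]=\sum_{j=i}^lx_j$ and $x(I)=\sum_{j\in I}x_j$. Given penalties $p_j>0$, let $\widehat w$ minimize

$$C_n(w)=\|Y-\widehat\mu(w)\|^2+2\sum_{m=0}^Mw_m\,p[1,m] \tag{3}$$

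over the simplex. Let the oracle weight $w^*$ minimize $EC_n(w)$. The $k$-GIC of [1] corresponds to $p_j=(\hbar/k)s_j$. The Mallows criterion corresponds to $p_j=s_j$, and then $w^*$ minimizes $E\|\widehat\mu(w)-\mu\|^2$.

The cumulative weights $u_j=\sum_{m<j}w_m$ range over $0\le u_1\le\dots\le u_M\le1$, and

$$C_n(w)=\text{const}+\sum_{j=1}^M(y_j^2u_j^2-2p_ju_j),\qquad \sqrt n(\widehat\beta(w)-\widehat\beta_M)=-\sum_{j=1}^Ma_ju_jy_j. \tag{4}$$

For $x\in[0,\infty)^M$, let $g_1(x)\ge\dots\ge g_M(x)$ be the slopes of the least concave majorant of the points $(p[1,m],x[1,m])$, $0\le m\le M$. The min–max formula [20, Chapter 1] states that

$$g_j(x)=\min_{i\le j}\max_{l\ge j}\frac{x[i,l]}{p[i,l]}=\max_{l\ge j}\min_{i\le j}\frac{x[i,l]}{p[i,l]}. \tag{5}$$

A *block* is a maximal interval on which $g(x)$ is constant. The majorant touches the points at both ends of a block. Therefore, for $i\le l$,

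$$x[i,l]\le g_i\,p[i,l]\ \text{ if } i \text{ starts a block},\qquad x[i,l]\ge g_l\,p[i,l]\ \text{ if } l \text{ ends a block}. \tag{6}$$

We also use the following *splitting property*. If $x_i/p_i\ge x_l/p_l$ whenever $i\le m<l$, then $g$ can be computed separately on the two sides of $m$, because the two majorants join into a concave function.

**Lemma 1.** *The vector $U_j(x)=1/\max\{1,g_j(x)\}$ is the unique minimizer of $\sum(x_ju_j^2-2p_ju_j)$ over $0\le u_1\le\dots\le u_M\le1$. Moreover,*

$$\sum_{j\le m}x_jU_j(x)\le p[1,m],\qquad m\le M. \tag{7}$$

*Proof.* Put $\delta_j=x_jU_j-p_j$. On a block $[i,l]$, (6) gives $\delta[i,m]\le0$ for $i\le m\le l$, with $\delta[i,l]=0$ if $U_l<1$. This proves (7).

The objective at a feasible $u$ exceeds its value at $U$ by $\sum x_j(u_j-U_j)^2+2\sum\delta_j(u_j-U_j)$. On each block,

$$\sum_{j=i}^l\delta_j(u_j-U_l)=\delta[i,l](u_l-U_l)-\sum_{m=i}^{l-1}\delta[i,m](u_{m+1}-u_m)\ge0 .$$

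So $U$ is a minimizer, and every minimizer agrees with it where $x_j>0$. Where $x_j=0$, a minimizer must have $u_j=u_{j+1}$, with $u_{M+1}=1$. This gives uniqueness. □

The cumulative weights of $\widehat w$ and $w^*$ are therefore $\widehat u=U(y^2)$ and $u^*=U(\gamma)$, where $y^2=(y_j^2)_j$. Define

$$W_n=\sqrt n(\widehat\beta_M-\beta_n),\qquad D_n=-\sum a_j\widehat u_jy_j,\qquad b_n^*=-\sum a_ju_j^*t_j .$$

Then $b_n^*$ is $\sqrt n$ times the bias of $\widehat\beta(w^*)$, and

$$\sqrt n(\widehat\beta(\widehat w)-\beta_n)=W_n+D_n. \tag{8}$$

The term $W_n$ is linear in $e$, so it is exactly normal under Gaussian errors.

**Lemma 2.** *The map $r(y)=(U_j(y^2)y_j)_{j\le M}$ is $1$-Lipschitz in the Euclidean norm.*

*Proof.* On each block $I$ we have $r_I(y)=y_I\min\{1,p(I)/\|y_I\|^2\}$. For $p>0$, the continuous map $v\mapsto v\min\{1,p/\|v\|^2\}$ is the identity when $\|v\|^2\le p$. Elsewhere its derivative is $p/\|v\|^2$ times a reflection. It is therefore $1$-Lipschitz.

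Thus $r$ agrees at each point with one of finitely many $1$-Lipschitz maps, one for each partition into intervals. By (5), $r$ is continuous. For $y'$ close enough to $y$, a map that agrees with $r$ at $y'$ must then also agree with it at $y$. Hence $\|r(y')-r(y)\|\le\|y'-y\|$ for all $y'$ near any given $y$. Applying this along segments proves the claim. □

## 3. Error Bounds for the Average Estimator

**Assumptions 1.** There is $\kappa\ge1$, independent of $n$, such that $s_j\ge\kappa^{-1}$ and $\kappa^{-1}\le p_j\le\kappa$ for all $j$, and

$$\operatorname{Var}F(e)\le\kappa E\|\nabla F(e)\|^2\quad\text{for all smooth } F. \tag{9}$$

The Poincaré inequality (9) holds for Gaussian errors with $\lambda_{\max}(\Omega_n)\le\kappa$. This includes Gaussian errors with bounded variances and summable autocovariances, as in [1]. We do not impose the bounded-trace condition of [1]; we require the lower bound on $s_j$ instead. Inequality (9) also holds for bounded linear transformations of i.i.d. Laplace or uniform variables. It implies that all moments are finite and that an $L$-Lipschitz function has variance at most $\kappa L^2$; see [21].

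In this section, $C$ depends only on $\kappa$. For a random variable, $\|\cdot\|_q$ denotes the $L^q$ norm.

**Lemma 3.** *Under Assumptions 1, let $\mathcal I$ be a family of intervals with a common left endpoint or a common right endpoint. If $\gamma(I)\ge G>0$ for all $I\in\mathcal I$, then*

$$\Big\|\max_{I\in\mathcal I}\big|y^2(I)/\gamma(I)-1\big|\Big\|_4\le CG^{-1/2}.$$

*Proof.* Let $F=y^2(I)-\gamma(I)$. Since $\|\nabla F\|^2=4y^2(I)$, (9) gives $EF^2\le4\kappa\gamma(I)$. Applying (9) to $F^2$ yields

$$EF^4\le(EF^2)^2+16\kappa E\{F^2(F+\gamma(I))\}\le80\kappa^2\gamma(I)^2+16\kappa\|F\|_4^3 .$$

Because $\gamma(I)\ge\kappa^{-1}$, we get $EF^4\le C\gamma(I)^2$ for every interval $I$.

Móricz's inequality [22, Theorem 1] states that such a bound, with $\gamma$ additive, also holds for the maximal partial sum within $I$, up to an absolute factor. Apply it to the longest interval in each class $2^kG\le\gamma(I)<2^{k+1}G$. The required norm is then at most $\sum_{k\ge0}C(2^{k+1}G)^{1/2}/(2^kG)\le CG^{-1/2}$. □

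The next lemma is deterministic. It is what allows the exponent $3/2$ to be reached without a logarithmic loss.

**Lemma 4.** *Let $0\le f_1\le\dots\le f_M\le1$ and $\gamma_j>0$, and put*

$$h_j=\min\Big\{1,\ \min_{l\ge j}\max\big(f_l-f_j,\ \gamma[j,l]^{-1/2}\big)\Big\}.$$

*Then $\sum_j\gamma_jh_j^3\le36$.*

*Proof.* Set $f_{M+1}=2$. Let $l(j)$ be the first $l\ge j$ with $\gamma[j,l]^{-1/2}<h_j$, or $M+1$ if there is none. Since $h_j\le\gamma_j^{-1/2}$, we have $l(j)>j$. The interval $I_j=[j,l(j)-1]$ satisfies

$$\gamma(I_j)\le h_j^{-2},\qquad f_{l(j)}-f_j\ge h_j .$$

Go through the indices in order of decreasing $h_j$. Keep $j$ if $I_j$ is disjoint from the intervals already kept. By disjointness, the kept indices satisfy $\sum h_j\le2$. Assign every index $j$ to a kept index $i$ with $h_i\ge h_j$ and $I_i\cap I_j\ne\emptyset$.

Consider the indices assigned to $i$ for which $2^{-k-1}h_i<h_j\le2^{-k}h_i$. They are covered by $I_i$ and the two of their intervals that reach farthest left and farthest right. Their total $\gamma$-mass is thus at most $9\cdot4^kh_i^{-2}$, so they contribute at most $9\cdot2^{-k}h_i$. Summing over $k\ge0$ and over the kept $i$ gives $36$. □

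**Lemma 5.** *Under Assumptions 1, put $\widehat f_j=\widehat u_j^{1/2}$ and $f_j=(u_j^*)^{1/2}$. For $i\le j\le l$,*

$$\|(\widehat f_j-f_l)_+\|_4\le C\gamma[j,l]^{-1/2},\qquad \|(f_i-\widehat f_j)_+\|_4\le C\gamma[i,j]^{-1/2}. \tag{10}$$

*Furthermore, $E\widehat u_j\le Cu_j^*$, and*

$$\sum_{j=1}^ME\big(y_j^2|\widehat f_j-f_j|^3\big)\le C. \tag{11}$$

*Proof.* Moving $l$ to the end of its block for $g(\gamma)$ leaves $f_l$ unchanged and does not decrease $\gamma[j,l]$. So we may assume that $l$ ends a block. Let $\Delta=\max_{i'\le j}|y^2[i',l]/\gamma[i',l]-1|$. By (5) and (6), $g_j(y^2)\ge(1-\Delta)_+\,g_l(\gamma)$. Hence $(1-\Delta)_+^{1/2}\widehat f_j\le f_l$, and so $\widehat f_j\le f_l+\Delta$.

Similarly, we may assume that $i$ starts a block. With $\Delta'=\max_{l'\ge j}|y^2[i,l']/\gamma[i,l']-1|$, we get $g_j(y^2)\le(1+\Delta')g_i(\gamma)$, and so $f_i\le\widehat f_j+\Delta'$. Lemma 3 now gives (10).

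If $l$ ends the block containing $j$, then $\gamma[j,l]\ge\max\{s_j,g_j(\gamma)p_j\}\ge1/(\kappa u_j^*)$. Thus (10) gives $\|\widehat f_j\|_4\le Cf_j$, and $E\widehat u_j\le Cu_j^*$ follows.

Optimizing (10) over $i$ and $l$ gives $\|\widehat f_j-f_j\|_4\le C(h_j+h_j')$. Here $h_j$ is as in Lemma 4, and $h_j'$ is the same quantity for $1-f$ with the order of the indices reversed. Lemma 3 also gives $\|y_j^2\|_4\le C\gamma_j$. By Hölder's inequality, the $j$th term of (11) is at most $C\gamma_j(h_j^3+h_j'^3)$. Lemma 4 completes the proof. □

Let $J_k=\{j\le M:2^k\le j<2^{k+1}\}$. For $1\le q\le2$, define

$$N_q(v)=\Big\{\sum_{k\ge0}\big(2^{k(1/q-1/2)}\|v_{J_k}\|\big)^q\Big\}^{1/q}.$$

Note that $\|v\|=N_2(v)\le N_{3/2}(v)\le N_1(v)$.

**Theorem 6.** *Under Assumptions 1, for every design, every mean and every $v\in\mathbb R^M$,*

$$\operatorname{Var}\Big(\sum v_j\widehat u_jy_j\Big)\le\kappa N_2(v)^2, \tag{12}$$

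$$E\Big|\sum v_j(\widehat u_j-u_j^*)y_j\Big|\le CN_{3/2}(v), \tag{13}$$

$$\sum|v_j\widehat u_jy_j|\le CN_1(v). \tag{14}$$

*Proof.* Lemma 2 and (9) give (12). By (7), $\sum_{j\in J_k}\widehat u_j^2y_j^2\le\kappa2^{k+1}$, so the Cauchy–Schwarz inequality gives (14).

For (13), put $\delta_j=(\widehat u_j-u_j^*)y_j$. Then

$$\delta_j^2=\big\{y_j^2(\widehat f_j+f_j)^6\big\}^{1/3}\big\{y_j^2|\widehat f_j-f_j|^3\big\}^{2/3},\qquad (\widehat f_j+f_j)^6\le32(\widehat u_j+u_j^*).$$

Applying (7) to $y^2$ and to $\gamma$ gives $E\sum_{j\in J_k}y_j^2(\widehat u_j+u_j^*)\le C2^k$. Let $V_k$ be the part of the sum (11) over $J_k$. Hölder's inequality gives $E\|\delta_{J_k}\|^2\le C2^{k/3}V_k^{2/3}$. Therefore

$$E|v^T\delta|\le C\sum_k2^{k/6}\|v_{J_k}\|V_k^{1/3}\le CN_{3/2}(v)\Big(\sum_kV_k\Big)^{1/3},$$

and (11) proves (13). □

## 4. The Asymptotic Distribution and Its Thresholds

Let $M_n\to\infty$. We say that the regression has *infinite order* if, for every fixed $H$,

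$$\max_{H\le l\le M}t_l^2/l\to\infty. \tag{15}$$

It suffices that $|t_l|\to\infty$ for infinitely many fixed $l$. We say that the design satisfies $(T_q)$ if

$$\sup_n\|a\|<\infty,\qquad \lim_{H\to\infty}\limsup_{n\to\infty}N_q\big((a_j1_{\{j\ge H\}})_j\big)=0 .$$

By Cauchy condensation, $(T_q)$ holds whenever $a_{n,j}\le C\alpha_j$ for a nonincreasing sequence $\alpha\in\ell^q$.

**Theorem 7.** *Suppose that Assumptions 1 and (15) hold.*

*(i) Under $(T_2)$, $\ \sqrt n(\widehat\beta(\widehat w)-\beta_n)=W_n+ED_n+o_p(1)$.*

*(ii) Under $(T_{3/2})$, $\ \sqrt n(\widehat\beta(\widehat w)-\beta_n)=W_n+b_n^*+o_p(1)$, and $\sqrt n(\widehat\beta(\widehat w)-\widehat\beta(w^*))=o_p(1)$.*

*(iii) Under $(T_1)$, $\ \sqrt n(\widehat\beta(\widehat w)-\beta_n)=W_n+o_p(1)$.*

*The same expansions, with the same centerings, hold if $\widehat w$ is computed from estimated penalties satisfying $\max_j|\widehat p_j/p_j-1|=O_p(M^{-1/2})$.*

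*Proof.* By (5), $g_H(\gamma)\ge\max_{l\ge H}t_l^2/(\kappa l)$. Hence $u_H^*\to0$ for every fixed $H$. By (7) and Lemma 5,

$$E\Big(\sum_{j<H}a_j\widehat u_jy_j\Big)^2\le\|a\|^2E\Big(\widehat u_H\sum_{j<H}\widehat u_jy_j^2\Big)\le C\|a\|^2Hu_H^*\to0 .$$

The same bound holds with $u_j^*$ in place of $\widehat u_j$. Apply Theorem 6 to $v_j=a_j1_{\{j\ge H\}}$, and let first $n$ and then $H$ tend to infinity. In the three cases we obtain, respectively,

$$\operatorname{Var}D_n\to0,\qquad E\Big|\sum a_j(\widehat u_j-u_j^*)y_j\Big|\to0,\qquad E|D_n|\to0 .$$

This proves (i), (iii) and the second claim in (ii). The first claim in (ii) follows because

$$\operatorname{Var}\Big(\sum a_ju_j^*\xi_j\Big)\le\kappa\Big\{(u_H^*)^2\|a\|^2+\sum_{j\ge H}a_j^2\Big\}.$$

Finally, suppose that $\varepsilon=\max_j|\widehat p_j/p_j-1|<1$. By (5), using $\widehat p$ changes each $\widehat u_j$ by at most $\varepsilon\widehat u_j$. By (14), it changes $D_n$ by at most $C\varepsilon N_1(a)$. Splitting $a$ at a large fixed $H$ shows that $N_1(a)=o(\sqrt M)$ under $(T_2)$. The change is therefore $o_p(1)$. □

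Under Gaussian errors with $\operatorname{Var}W_n\to\omega^2$, the estimator thus has the limit $N(0,\omega^2)$ after the stated centering. The randomness of the weights does not change the limiting variance. When $\omega>0$, the usual normal interval, centered at $\widehat\beta(\widehat w)$ with the standard error of the largest model, is valid for $\beta_n$ under $(T_1)$. The condition on $\widehat p$ holds, for example, when $p_j=\sigma^2$ is replaced by a root-$n$ consistent estimator.

We now turn to necessity.

**Assumptions 2.** The error is $N(0,I)$, $p_j=\lambda$ for a fixed $\lambda>0$, and $M_n\to\infty$. There are constants $c_0,C_0>0$ and a fixed positive nonincreasing sequence $\alpha$ such that $c_0\alpha_j\le a_{n,j}\le C_0\alpha_j$ for all $n$ and $j\le M_n$.

These assumptions imply Assumptions 1. From now on, positive constants $c,C$ may depend on $\lambda,\alpha,c_0,C_0$. A *fixed model* is a sequence of means

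$$EY_u=\sqrt n\sum_{j\le M}\vartheta_j\varphi_j,$$

where $\vartheta\in\ell^2$ has no zero entry and does not depend on $n$. Every fixed model satisfies (15). The next lemma turns finite-sample examples into fixed models.

**Lemma 8.** *Let $F_n:\mathbb R^{M_n}\to\mathbb R$ be continuous, and let $\Lambda_k$ be real numbers. Suppose that, for every $k$ and all nonzero $\vartheta_1,\dots,\vartheta_H$, there is $K>H$ with the following property. For all large $n$, some $t$ with $F_n(t)>\Lambda_k$ satisfies*

$$t_j=\sqrt n\vartheta_j\ \ (j\le H),\qquad 0<|t_j|\le C\ \ (H<j\le K),\qquad t_j=0\ \ (j>K).$$

*Then some fixed model satisfies $F_{n_k}(t)>\Lambda_k$ along a subsequence $n_k$.*

*Proof.* At stage $k$, choose a large $n_k$ and extend $\vartheta$ by $\vartheta_j=t_j/\sqrt{n_k}$ for $H<j\le K$. Let $\varepsilon_k>0$ be such that $F_{n_k}>\Lambda_k$ within distance $\varepsilon_k$ of $t$. By taking $n_k$ large, we can make the norm of the new entries at most $2^{-k}\min\{1,\min_{i<k}\varepsilon_i/\sqrt{n_i}\}$. Then $\vartheta\in\ell^2$, and later stages preserve every earlier inequality. □

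Let $I_1,\dots,I_N$ be disjoint intervals in $(H,K]$, ordered from left to right, which we call *cells*. Let their lengths be $2\ell_i$, with $\sum\ell_i^{-1/2}\le2$. Put

$$\tau_i=\sqrt\lambda+\ell_i^{-1/2}+2\sum_{i'>i}\ell_{i'}^{-1/2},\qquad \rho_i=a(I_i)/\sqrt{\ell_i}.$$

For $x\in[-1,1]^N$, define a *staircase* on $(H,K]$ as follows.

- On the first half of $I_i$, set $t_j=\tau_i+x_i\ell_i^{-1/2}$.
- On the second half of $I_i$, set $t_j=-\tau_i$.
- Outside the cells, set $t_j=\sqrt\lambda+2\sum\ell_i^{-1/2}$, where the sum is over the cells to the right of $j$.

All these entries satisfy $\sqrt\lambda\le|t_j|\le\sqrt\lambda+4$. Changing $x_i$ moves $t$ along a unit vector.

**Lemma 9.** *Under Assumptions 2, let $t$ be a staircase on $(H,K]$, with $|t_j|\ge\sqrt\lambda+4$ for $j\le H$ and $|t_j|\le\sqrt\lambda$ for $j>K$. Then $u_j^*$ does not depend on $x$ outside the cells. The sum $\Gamma_i=\sum_{j\in I_i}a_ju_j^*t_j$ depends only on $x_i$, and*

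$$\Gamma_i(x_i)=\Gamma_i(0)+\rho_i\{k_ix_i-k_i'|x_i|+O(x_i^2)\},\qquad |k_i|\le C,\quad c\le k_i'\le C, \tag{16}$$

*with a uniform remainder.*

*Proof.* The splitting property applies at both ends of every cell, which gives the first two claims.

Drop the index $i$. Let $S'$ and $S''$ be the sums of $a_j$ over the two halves of the cell, and put $\delta=x\ell^{-1/2}$. The majorant treats the halves separately when $\delta\ge0$ and pools them when $\delta\le0$. Since $\gamma_j>\lambda$ on the cell,

$$\frac{\Gamma}{\lambda}=\begin{cases}\dfrac{S'(\tau+\delta)}{1+(\tau+\delta)^2}-\dfrac{S''\tau}{1+\tau^2},&\delta\ge0,\\[3mm] \dfrac{S'(\tau+\delta)-S''\tau}{1+\{\tau^2+(\tau+\delta)^2\}/2},&\delta\le0.\end{cases}$$

The first two derivatives of each branch in $\delta$ are bounded by $C(S'+S'')$. At zero, the right derivative minus the left derivative is $-\tau^2(S'+S'')/(1+\tau^2)^2$. Taylor's formula gives (16), with $k'=\lambda\tau^2/\{2(1+\tau^2)^2\}$. □

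We can now state the main theorem.

**Theorem 10.** *Under Assumptions 2, conclusions (i), (ii) and (iii) of Theorem 7 hold for every fixed model if and only if, respectively,*

$$\sum\alpha_j^2<\infty,\qquad \sum\alpha_j^{3/2}<\infty,\qquad \sum\alpha_j<\infty .$$

*When a condition fails, there is a fixed model in which the remainder of the corresponding expansion is not even bounded in probability.*

*Proof.* Sufficiency is Theorem 7. For necessity we use two observations.

First, $\widehat u$ and $u^*$ depend only on the absolute values of the entries of $y$ and $t$. Reversing the sign of $t_j$ therefore reverses $E(\widehat u_jy_j)$ and $u_j^*t_j$, and it leaves these quantities unchanged at all other indices.

Second, suppose that $\gamma_j$ is constant on $[i,l]$, is no smaller to the left, and is no larger to the right. Then $u_j^*=\min\{1,\lambda/\gamma_j\}$ on $[i,l]$, and (10) gives

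$$\|(\widehat u_j-u_j^*)y_j\|_2\le C\{(j-i+1)^{-1/2}+(l-j+1)^{-1/2}\},\qquad i\le j\le l. \tag{17}$$

*Case 1: $\alpha\notin\ell^2$.* Here $\|a\|\to\infty$, while the $a_j$ are uniformly bounded. In Lemma 8 take $K=H+1$ and $t_K=1$. For $j>K$, the signs of $y_j$ are independent and symmetric given all the $|y_j|$ and $y_1,\dots,y_K$. Thus

$$\operatorname{Var}D_n\ge\sum_{j>K}a_j^2E(\widehat u_j^2y_j^2).$$

By (17), $E(\widehat u_j^2y_j^2)\ge c$ for all but a bounded number of $j>K$. Hence $\operatorname{Var}D_n/\|a\|^2>c/2$ for large $n$. Lemma 8 gives a fixed model in which this holds along a subsequence.

By Lemma 2 and Gaussian concentration, $(D_n-ED_n)/\|a\|$ is bounded in $L^4$. If $D_n-c_n$ were bounded in probability for some constants $c_n$, uniform integrability would force $\operatorname{Var}D_n/\|a\|^2\to0$. So no such constants exist, and all three expansions fail.

In the remaining cases $\alpha\in\ell^2$, so $D_n-ED_n=o_p(1)$. It is then enough to make $|ED_n|$, or $|ED_n-b_n^*|$, unbounded.

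*Case 2: $\alpha\in\ell^2\setminus\ell^1$.* Take $t_j=\sqrt\lambda$ on $(H,K]$. By (17), $E(\widehat u_jy_j)\ge c$ for all but a bounded number of these $j$. Reversing signs suitably gives

$$|ED_n|\ge c\sum_{H<j\le K}\alpha_j-C .$$

This is arbitrarily large for large $K$, and Lemma 8 applies.

*Case 3: $\alpha\in\ell^2\setminus\ell^{3/2}$.* The sets $E_r=\{j:2^{-r-1}<\alpha_j\le2^{-r}\}$, $r\ge0$, are finite intervals with $\sum_r|E_r|2^{-3r/2}=\infty$. Fix a positive integer $\Lambda$. Cut from $E_r$ as many cells of half-length $\ell=\Lambda2^r$ as possible. The sum of $\ell^{-1/2}$ over all these cells is at least

$$\sum_r\Big(\frac{|E_r|}{2\Lambda2^r}-1\Big)(\Lambda2^r)^{-1/2}=\infty .$$

We can therefore select finitely many cells to the right of $H$ with $1\le\sum\ell_i^{-1/2}\le2$. Since $\alpha$ varies by at most a factor of two on each cell,

$$\|a_{I_i}\|\le C\rho_i,\qquad \sum\rho_i\ge c\Lambda\sum\ell_i^{-1/2}\ge c\Lambda .$$

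Let $K$ be the end of the last cell, and put a staircase on $(H,K]$. Lemma 9 applies for large $n$. Define

$$m_i(x)=E\sum_{j\in I_i}a_j\widehat u_jy_j .$$

By Lemma 2, $m_i$ is the Gaussian smoothing of an $\|a_{I_i}\|$-Lipschitz function. Hence $|\partial^2m_i/\partial x_i^2|\le\|a_{I_i}\|\le C\rho_i$, whatever the other coordinates are.

Take second differences at the points $x_i=-\eta,0,\eta$. That of $m_i$ is at most $C\rho_i\eta^2$ in absolute value. By (16), that of $\Gamma_i$ is at least $\rho_i(2c\eta-C\eta^2)$ in absolute value. For a small fixed $\eta$, it follows that $|m_i-\Gamma_i|\ge c\rho_i$ at one of the three points.

Averaging over $x\in\{-\eta,0,\eta\}^N$ gives one $x$ with $\sum_i|m_i-\Gamma_i|\ge c\Lambda$. Now reverse the signs of $t$ on suitable cells, so that all cell contributions to $ED_n-b_n^*$ have the same sign as the total contribution of the other indices. Then $|ED_n-b_n^*|\ge c\Lambda$. Since $\Lambda$ is arbitrary, Lemma 8 completes the proof. □

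One might hope to move the thresholds by choosing the weights differently. The next theorem excludes this on the scale of powers. Write $L_n(w)=\|\widehat\mu(w)-\mu\|^2$.

**Theorem 11.** *Suppose that Assumptions 2 hold and that $\alpha\in\ell^2$.*

*(i) If $\limsup j\alpha_j>0$, there are a fixed model, a subsequence and $c>0$ with the following property. Every data-dependent weight $\widetilde w$ with $L_n(\widetilde w)/\inf_wL_n(w)\xrightarrow{p}1$ in that model satisfies, along the subsequence,*

$$\Pr\{\sqrt n(\widehat\beta(\widetilde w)-\beta_n)\le W_n-c\}\to1 .$$

*(ii) Suppose that, for some $\varepsilon>0$, $\alpha_j\ge j^{\varepsilon-2/3}$ for infinitely many $j$. Then, for every sequence of statistics $\widetilde\beta_n$, there is a fixed model in which $\sqrt n(\widetilde\beta_n-\widehat\beta(w^*))$ is not bounded in probability.*

*Proof.* (i) Put $K_0=0$ and $n_0=1$. Choose $K_k$ with $K_k\alpha_{K_k}\ge c$ and $K_{k-1}/K_k\to0$. Choose increasing $n_k$ with $M_{n_k}\ge K_k$ and $K_k/n_k\le2^{-k}/n_{k-1}$. Set $\vartheta_j=1/(2\sqrt{n_k})$ on $(K_{k-1},K_k]$.

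Let $n=n_k$ and $K=K_k$. Then $t_j=1/2$ on $(K_{k-1},K]$ and $\sum_{j>K}t_j^2\le1$. Model $K_{k-1}$ has loss $(1/4+o_p(1))K$, so $L_n(\widetilde w)\le(1/4+o_p(1))K$.

Let $\widetilde u$ be the cumulative weights of $\widetilde w$. We have $L_n(\widetilde w)\ge\sum(\xi_j-\widetilde u_jy_j)^2$. With $J=\lfloor K/2\rfloor$ and $I=(K_{k-1},J]$, this gives

$$L_n(\widetilde w)^{1/2}\ge\|\xi_I\|-\widetilde u_J\|y_I\|=\sqrt{K/2}\,\Big\{1-\tfrac{\sqrt5}{2}\widetilde u_J+o_p(1)\Big\}.$$

Since $(2/\sqrt5)(1-1/\sqrt2)>1/4$, we have $\widetilde u_J\ge1/4$ with probability tending to one. All $t_j$ are positive, so on this event

$$\sum a_j\widetilde u_jt_j\ge c_0K\alpha_K/16\ge c .$$

It remains to show that $\sum a_j\widetilde u_j\xi_j=o_p(1)$. For fixed $H$, we have $\widetilde u_H|y_H|\le|\xi_H|+L_n(\widetilde w)^{1/2}=O_p(\sqrt K)$, while $y_H/\sqrt n\xrightarrow{p}\vartheta_H>0$. Thus $\widetilde u_H\xrightarrow{p}0$. With $S_m=\sum_{j>m}a_j\xi_j$,

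$$\Big|\sum a_j\widetilde u_j\xi_j\Big|=\Big|\sum\widetilde w_mS_m\Big|\le\widetilde u_H\max_m|S_m|+\max_{m\ge H}|S_m| .$$

Kolmogorov's inequality and $\alpha\in\ell^2$ show that this is $o_p(1)$, on letting $n$ and then $H$ grow. Now (4) proves (i).

(ii) Fix an integer $q>\max\{2,2/\varepsilon\}$. Since $|x|$ is not a polynomial on $[-1,1]$, some finitely supported signed measure annihilates $1,x,\dots,x^{q-1}$ but not $|x|$. Its normalized positive and negative parts are probability measures $Q_0,Q_1$ on $[-1,1]$. They have the same moments of order below $q$ and different first absolute moments.

Put $K_0=0$, and choose large $K_k\ge2K_{k-1}$ with $\alpha_{K_k}\ge K_k^{\varepsilon-2/3}$. At stage $k$, write $K=K_k$ and put

$$\ell=\lfloor(K/4)^{2/3}\rfloor,\qquad N=\lfloor\sqrt\ell\rfloor,\qquad \eta=K^{-\varepsilon/2}.$$

Place $N$ cells of half-length $\ell$ in $(K_{k-1},K]$. They satisfy $\sum\rho_i\ge cK^\varepsilon$ and $\sum\rho_i^2\le2\|a\|^2\le C$.

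Independently at each stage, draw a fair bit $\chi_k$, and then draw $x_1/\eta,\dots,x_N/\eta$ independently from $Q_{\chi_k}$. On $(K_{k-1},K_k]$, let $\vartheta$ be the resulting staircase divided by $\sqrt{n_k}$. Here $n_k$ is chosen so that

$$M_{n_k}\ge K_k,\qquad \sum K_k/n_k<\infty,\qquad n_k/n_{k-1}\ge(1+4/\sqrt\lambda)^2 .$$

This defines a prior on fixed models, and Lemma 9 applies at every $n=n_k$.

Let $n=n_k$, and condition on all the other stages. Then $-b_n^*$ is a constant plus $\sum\Gamma_i(x_i)$. By (16), for large $k$ its means under the two values of $\chi_k$ differ by at least $(c\eta-C\eta^2)\sum\rho_i\ge cK^{\varepsilon/2}$. Both of its variances are bounded.

The two laws of the data differ only along $N$ orthonormal directions. Along each of them, after a common shift, the law is a mixture of $N(x_i,1)$. Taylor expansion of the normal density in $L^1$, together with the matching moments, bounds the total variation distance by $CN\eta^q\to0$. So no test recovers $\chi_k$ with probability above $1/2+o(1)$. Consequently every statistic $T_n$ satisfies, under the prior,

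$$\Pr\{|T_{n_k}-b_{n_k}^*|\le K_k^{\varepsilon/4}\}\le\tfrac12+o(1). \tag{18}$$

Take $T_n=\sqrt n(\widetilde\beta_n-\widehat\beta_M)$. Then

$$\sqrt n(\widetilde\beta_n-\widehat\beta(w^*))=T_n-b_n^*+\sum a_ju_j^*\xi_j,$$

and the last term has bounded variance. If the left side were bounded in probability in every fixed model, dominated convergence would make the probability in (18) tend to one. This contradiction proves (ii). □

## 5. Application to a Tracking Portfolio

All the regimes arise from simple restrictions. Call the design *balanced* if $d=0$ and the columns $x,z_1,\dots,z_M$ are orthogonal with squared norm $n$. Consider the coefficient $\theta$ of $x$ under the restriction $\theta=\sum A_l\psi_l+B$. With unit white noise, $n\operatorname{Var}(\widehat\theta_m)=S_m/(1+S_m)$, where $S_m=\sum_{l\le m}A_l^2$. If $|A_l|=l^{\chi}$ with $\chi\ne-1/2$, this gives

$$a_j\asymp j^{-1/2-|\chi+1/2|}.$$

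The budget restriction $\theta+\sum\psi_l=1$ has $\chi=0$. It satisfies the second condition of Theorem 10 and just fails the third, so the limit is determined by the oracle bias. Under this restriction the estimators depend only on $Y-x$ and $z_l-x$. The next result therefore also holds when a common market return is added to all the stocks.

**Theorem 12.** *In a balanced design with the budget restriction, let*

$$Y=\theta x+\sum_{l\le M}\psi_lz_l+e,\qquad \psi_l=\zeta l^{-\nu},\qquad e\sim N(0,\sigma^2I),$$

*where $\zeta>0$ and $\nu>1$. Let $p_j=\lambda\sigma^2$ with $\lambda>0$ fixed, and suppose that $M/n^{1/(2\nu)}\to\infty$. Then*

$$\frac{\sqrt n(\widehat\theta(\widehat w)-\theta)}{\sigma}\xrightarrow{d}N\Big(\frac1\nu\int_0^\infty\min\Big\{1,\frac{\lambda}{1+s^2}\Big\}ds,\ 1\Big). \tag{19}$$

*For the Mallows criterion, $\lambda=1$, the limit is $N(\pi/(2\nu),1)$.*

*Proof.* Put $z_0=x$. Orthogonalizing the columns $z_l-z_0$ gives

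$$\varphi_j=\sqrt{\frac{j}{n(j+1)}}\Big(\frac1j\sum_{l=0}^{j-1}z_l-z_j\Big).$$

The coefficient of $z_0$ in the fit of $Y_u$ is $\widehat\theta-1$. Hence

$$a_j=\frac1{\sqrt{j(j+1)}},\qquad t_j=-\sqrt{\frac{nj}{j+1}}\Big(\psi_j+\frac1j\sum_{l=j}^M\psi_l\Big).$$

Thus $(T_{3/2})$ and (15) hold, and $W_n\xrightarrow{d}N(0,\sigma^2)$. By Theorem 7(ii), it remains to find the limit of $b_n^*$.

The sequence $|t_j|$ decreases, so $u_j^*=\min\{1,\lambda/(1+t_j^2/\sigma^2)\}$. Define $K$ by

$$K^\nu=\frac{\sqrt n\,\zeta\nu}{\sigma(\nu-1)} .$$

Then $M/K\to\infty$, and $|t_j|/\sigma\to v^{-\nu}$ whenever $j/K\to v\in(0,\infty)$. Also $|t_j|\asymp(j/K)^{-\nu}$ uniformly in $j\le M$, which gives

$$Ka_ju_j^*|t_j|\le C\min\{1,(j/K)^{-\nu-1}\}.$$

By dominated convergence,

$$\frac{b_n^*}{\sigma}\to\int_0^\infty v^{-\nu-1}\min\Big\{1,\frac{\lambda}{1+v^{-2\nu}}\Big\}dv .$$

The substitution $s=v^{-\nu}$ gives (19). □

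The limiting bias does not depend on the signal strength $\zeta$. For Mallows weights, the nominal 95% interval $\widehat\theta(\widehat w)\pm1.96\,\sigma/\sqrt n$ has the following limiting coverage.

| $\nu$ | $3$ | $2$ | $3/2$ | $\nu\downarrow1$ |
|---|---|---|---|---|
| Coverage | 0.92 | 0.88 | 0.82 | 0.65 |

In the balanced design, the unrestricted estimator $x^TY/n$ is exactly $N(\theta,\sigma^2/n)$. So averaging under the true budget restriction gives no first-order reduction in the variance of the core holding, and it adds a first-order bias.

## 6. Conclusions

For nested regressions of infinite order, under Assumptions 1 and $(T_2)$, the averaged coefficient is asymptotically the largest-model estimator plus a nonrandom bias. The variance increments, which can be computed from the design, tell us when this bias is guaranteed to be the oracle bias and when it is guaranteed to vanish. Under Gaussian white noise, and for increments comparable to a decreasing sequence, the exact conditions are membership of $\ell^2$, $\ell^{3/2}$ and $\ell^1$. The balanced budget restriction lies between the last two, and its bias has the closed form (19) for power-law proportions.

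Several questions remain open. We have not identified the limiting law when $\sum\alpha_j^2=\infty$, as can happen for a forecast at a single point. Nonnested candidates and diverging penalty factors are not covered. At the boundary $\alpha_j=j^{-2/3}$, the $k$-GIC fails to reproduce the oracle in some fixed model, but we do not know whether another statistic can always do so.
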